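# Consistency and Conversion of Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A type 1 similarity network can be tested for consistency and converted to a Bayesian network in polynomial time. We show that type 2 networks behave very differently, even when the distribution is strictly positive and each local network holds just two adjacent findings of a chain. Such networks yield exact diagnoses in linear time. Nevertheless, deciding their consistency is EXP-complete and, unless PSPACE = AM, Bayesian networks of polynomial size cannot always reproduce their diagnoses, even with hidden variables and an inverse-polynomial average error.

## 1 INTRODUCTION

Heckerman (1991) introduced similarity networks so that an expert could describe a large diagnostic problem a few hypotheses at a time. Each group of hypotheses receives a small local network over the findings that discriminate among them. The local networks are checked for consistency and then merged into one Bayesian network.

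Geiger and Heckerman (1993a) distinguished two readings of "discriminate." A type 1 local network omits the findings that are disconnected from the hypothesis variable. A type 2 local network omits the findings that never change the odds within its group, whatever else is observed. The second reading is the question that was put to the expert in Heckerman's pathology system (Geiger and Heckerman, 1993b). For strictly positive distributions they gave a diagnostic algorithm that serves both types. For type 1 they also gave a conversion to a Bayesian multinet, and they conjectured that it extends to type 2.

In this paper, we determine the cost of the second reading. We construct type 2 networks whose local networks have constant size, and for which the following hold.

- Unless PSPACE = AM, no Bayesian network of polynomial size gives approximately the same diagnoses, and neither does any other small model from which one can sample (Theorem 8). The model is not required to match the assessed distribution of the findings.
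- Consistency is EXP-complete, and so has no polynomial-time test. Approximate consistency is PSPACE-complete (Theorem 9).
- Predicting one finding from another is EXP-complete, even when the network is known to be consistent and to determine the answer (Theorem 10).

Thus direct inference on a similarity network can succeed where no small generative model is available.

Several related consistency problems have been classified. Probabilistic satisfiability is NP-complete, and its satisfiable instances have models of small support (Georgakopoulos et al., 1988). Languages with summation and multiplication are much harder (van der Zander et al., 2023). Constraints that must hold whatever else is observed also arise under epistemic irrelevance (de Campos and Cozman, 2005). The closest work is that of Emerson (2026), on the compatibility of two conditional distributions given by circuits. That problem is coNP-complete for positive probabilities and PSPACE-complete with zeros, where a small exact joint model need not exist unless the polynomial hierarchy collapses. Our lower bounds hold for strictly positive tables of constant size, reach EXP, and survive approximation.

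For background on Bayesian networks see (Pearl, 1988), and on complexity classes see (Arora and Barak, 2009). The equality PSPACE = AM would collapse the polynomial hierarchy to its second level.

## 2 SIMILARITY NETWORKS AND THEIR DIAGNOSES

Let $h$ be the hypothesis variable and let $U=\{u_1,\ldots,u_n\}$ be the *findings*. Each finding has finitely many values, and at least two. We write $[\![A]\!]$ for the event $h\in A$, and $\|\cdot\|$ for the $\ell_1$ norm.

**Definition** A *similarity network* $S$ consists of a prior on $h$, a cover $A_1,\ldots,A_k$ of the hypotheses that is connected as a hypergraph, and a local Bayesian network for each $A_j$. Local network $j$ *depicts* a set $U_j\subseteq U$ and specifies a table $T_j(U_j\mid\mathbf h)$ for each $\mathbf h\in A_j$.

Throughout, the prior and the tables are explicit lists of positive rationals, and every finding is depicted somewhere.

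**Definition** (Geiger and Heckerman, 1990, 1993a) A finding $u$ is *unrelated* to $h$ given $[\![A]\!]$ if $U\cup\{h\}$ splits into two sets, one containing $u$ and the other $h$, that are independent given $[\![A]\!]$. It is *irrelevant* to $h$ given $[\![A]\!]$ if $u$ and $h$ are independent given $[\![A]\!]$ and $Z$, for every $Z\subseteq U\setminus\{u\}$. Otherwise it is, respectively, *related* or *relevant*.

**Definition** A distribution $P(h,U)$ is a *type 1 realization* of $S$ if it agrees with the prior and the tables, and each $U_j$ is exactly the set of findings related to $h$ given $[\![A_j]\!]$. A *type 2 realization* is defined in the same way with relevant findings. The network is *consistent*, as a network of a given type, if it has a realization of that type.

Let $\mathbf z$ be a value of a set $Z\subseteq U$, and let $\mathbf z_j$ be its restriction to $Z\cap U_j$. Removing observations one at a time shows that the findings outside $U_j$ are all irrelevant iff

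$$P(h\mid\mathbf z,[\![A_j]\!])=P(h\mid\mathbf z_j,[\![A_j]\!])\tag{1}$$

whenever the left side is defined.

Our lower bounds concern networks of a simple shape.

**Definition** A *chain network of order $d$* has equally probable hypotheses $\mathbf h_0,\ldots,\mathbf h_k$ with $k\le dn$, and the cover $A_j=\{\mathbf h_0,\mathbf h_j\}$. Each finding has at most $d$ values, and each $U_j$ is a pair $\{u_i,u_{i+1}\}$.

On a chain network, the algorithm of Geiger and Heckerman (1993a) returns the diagnosis

$$S(\mathbf h_j\mid\mathbf z)=\frac{\Lambda_j(\mathbf z)}{\sum_{i=0}^k\Lambda_i(\mathbf z)},\qquad \Lambda_0=1,\qquad \Lambda_j(\mathbf z)=\frac{T_j(\mathbf z_j\mid\mathbf h_j)}{T_j(\mathbf z_j\mid\mathbf h_0)}.$$

For fixed $d$ this takes $O(n)$ arithmetic operations. By Equation 1, the result is the exact posterior in every type 2 realization.

**Definition** The *diagnostic error* of a distribution $Q(h,U)$ with respect to a chain network $S$ is $\mathrm{err}(Q)=\max_{Z\subseteq U}\mathrm{err}_Z(Q)$, where

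$$\mathrm{err}_Z(Q)=\sum_{\mathbf z}\sum_j\bigl|Q(\mathbf h_j,\mathbf z)-S(\mathbf h_j\mid\mathbf z)\,Q(\mathbf z)\bigr|.$$

This is the distance between the two posteriors, averaged over cases drawn from $Q$ itself. It is a lenient measure, because $Q$ may ignore the tables and may give little probability to the cases on which it errs. Every type 2 realization has error zero, and $|\mathrm{err}(Q)-\mathrm{err}(Q')|\le2\|Q-Q'\|$.

## 3 THE TWO TYPES COMPARED

We first record the situation for type 1. The argument is essentially that of Geiger and Heckerman (1993a, Theorem 4).

**Theorem 1** *Type 1 consistency is decidable in polynomial time. A consistent network has a unique type 1 realization, and a Bayesian network with hidden variables that represents it can be built in polynomial time.*

**Proof:** Every distribution has a unique finest partition of its variables into independent blocks. Call a block together with its distribution a *factor*. The factors of a table can be found by trying all subsets of its variables, which takes time polynomial in the size of the table.

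A distribution $P$ with the given prior is a type 1 realization iff two conditions hold for every $j$. First, $P(U\mid\mathbf h)=T_j(U_j\mid\mathbf h)N_j(U\setminus U_j)$ for $\mathbf h\in A_j$, where $N_j$ does not depend on $\mathbf h$. Second, no factor is common to all the tables of $A_j$.

Given $\mathbf h$ and $u$, follow a shortest path in the cover from $\mathbf h$ to a local network that depicts $u$. By the first condition, the factor containing $u$ is unchanged along this path, so it can be read from a table. This gives one candidate list of factors for each hypothesis. We check that the blocks in each list partition $U$, and we check the two conditions by comparing lists.

The Bayesian network has root $h$ and one hidden child of $h$ for each block that occurs. Each finding copies its value from the block that $h$ selects, through a sequence of two-way selectors. □

If no local network depicts more than one finding, the two consistency problems coincide. Indeed, replacing each $P(U\mid\mathbf h)$ by the product of its marginals then turns a realization of either type into a realization of both. Our main theorem shows what happens with two findings.

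**Theorem 2** *Let $L$ be a language in EXP. There are a constant $d$ and a polynomial-time algorithm that maps each string $\omega$ to a chain network $S$ of order $d$, with $n\ge|\omega|$ findings, and a rational $\epsilon>0$, such that:*

*(a) if $\omega\in L$, then $S$ has a strictly positive type 2 realization;*

*(b) if $\omega\notin L$, then every distribution $Q$ has $\mathrm{err}_Z(Q)>\epsilon$ for some $Z$ that omits at most one finding.*

*If $L$ is in PSPACE, then we may take $\epsilon=\Omega(n^{-5})$, and each parameter of $S$ has $O(\log n)$ bits.*

The next two sections contain the proof. Constants hidden in $O$ and $\Omega$ depend only on $L$.

## 4 WHAT A LOCAL NETWORK CAN ENFORCE

We start with an example. A guard can note the hand in which a person carries a bag, and whether the person uses the north or the south door. Workers combine hand and door at random. Spies favor the combinations left–north and right–south equally, so neither finding helps by itself.

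Suppose the local network for workers versus spies depicts only these two findings. It then asserts that the odds do not move when the guard sees the bag and all other findings but misses the door. Consequently, workers must use the two doors equally often *in every context described by the other findings*. One small table has imposed exponentially many linear equations.

**Definition** Let $x_1,\ldots,x_\ell$ be variables with $O(1)$ values each. An *equation* is a nonzero rational matrix $g(x_i,x_{i+1})$ with entries in $[-1,1]$. Its *residual* on a function $V(x_1,\ldots,x_\ell)$ is

$$\sum_{\text{other variables}}\ \Bigl|\sum_{x_i,x_{i+1}}g(x_i,x_{i+1})\,V(x_1,\ldots,x_\ell)\Bigr|.$$

A *system* has $O(1)$ equations for each $i$. A *solution* is a probability distribution on which all residuals vanish. The *gap* of a system is the minimum, over probability distributions, of the largest residual. An equation is a *rule* if its nonzero entries lie in one row or in one column.

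A rule thus fixes the value of one variable and sums over a neighboring variable. The example generalizes to any system of rules.

**Lemma 3** *Take a system of rules on $b_1,\ldots,b_n$ that involves every variable. Let $\bar W$ be a strictly positive distribution under which every rule $g$ has expectation zero. From the rules and the marginals of $\bar W$ on adjacent pairs, one can compute a chain network $S$ of order $O(1)$ such that:*

*(a) if a strictly positive solution has these marginals, then $S$ has a strictly positive type 2 realization;*

*(b) if the gap is $\delta$, then every $Q$ has $\mathrm{err}_Z(Q)=\Omega(\delta/n)$ for some $Z$ that omits at most one finding.*

**Proof:** Let $u_i=(b_i,s_i)$, where $s_i=\pm1$ is a sign. Create a hypothesis $\mathbf h_j$ for each rule $g_j$. Suppose the rule fixes $b_e$ and sums over $b_v$. Put $U_j=\{u_e,u_v\}$ and $\phi_j=\frac12s_eg_j$, and define

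$$T_j(u_e,u_v\mid\mathbf h_0)=\tfrac14\bar W(b_e,b_v),\qquad T_j(u_e,u_v\mid\mathbf h_j)=(1+\phi_j)\,T_j(u_e,u_v\mid\mathbf h_0).$$

Under the first table, $\phi_j$ has mean zero given $u_v$, because of the sign. It has mean zero given $u_e$, by the assumption on $\bar W$. Hence both tables are positive distributions, and

$$\Lambda_j(\mathbf z)=\begin{cases}1+\phi_j&\text{if }u_e,u_v\in Z,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

(a) Let $W$ be the solution. Let $P(U\mid\mathbf h_0)$ be $W$ with independent fair signs, and let $P(U\mid\mathbf h_j)=(1+\phi_j)P(U\mid\mathbf h_0)$. The function $\phi_jP(U\mid\mathbf h_0)$ sums to zero over $u_e$ because of the sign, and over $u_v$ because $W$ satisfies the rule. Therefore $P(\mathbf z\mid\mathbf h_j)/P(\mathbf z\mid\mathbf h_0)$ is given by Equation 2 for every $\mathbf z$. It follows that the findings outside $U_j$ are irrelevant. Both findings in $U_j$ are relevant, since $\phi_j\ne0$.

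(b) Let $\epsilon$ be the largest $\mathrm{err}_Z(Q)$ over the stated sets $Z$, and write $Q_j(\mathbf z)=Q(\mathbf h_j,\mathbf z)$. Since $\delta\le1$, we may assume that $\epsilon\le1/(3k+3)$. Because $S(\mathbf h_0\mid\mathbf z)\ge2/(3k+3)$, we have $\|Q_0\|\ge1/(3k+3)$.

Next, $S(\mathbf h_j\mid\mathbf z)=\Lambda_j(\mathbf z)S(\mathbf h_0\mid\mathbf z)$ and $\Lambda_j\le3/2$. So for each of these sets,

$$\sum_{\mathbf z}|Q_j(\mathbf z)-\Lambda_j(\mathbf z)Q_0(\mathbf z)|\le\tfrac32\epsilon.$$

Applying this to $Z=U$ and to $Z=U\setminus\{u_v\}$, and using Equation 2, we obtain

$$\sum_{U\setminus\{u_v\}}\Bigl|\sum_{u_v}\phi_jQ_0\Bigr|\le3\epsilon.$$

The sign $s_e$ is constant in the inner sum and may be dropped. By the triangle inequality, the marginal of $Q_0$ on $b_1,\ldots,b_n$ has residual at most $6\epsilon$ on every rule. Normalizing it gives $\delta\le18(k+1)\epsilon$. □

Rules are as expressive as arbitrary equations. The idea is to let a variable hand its value to its neighbor, so that a sum over two variables becomes a sum over one.

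Call a distribution a *local solution* if each equation on $x_i,x_{i+1}$ has zero residual on its marginal over $x_{i-1},x_i,x_{i+1}$, where $x_0$ is omitted. We call marginals on three consecutive variables *triple marginals*.

**Lemma 4** *From a system of equations on $x_1,\ldots,x_\ell$ one can compute a system of rules on $b_1,\ldots,b_{\ell+1}$ whose gap is at least a constant times the original gap. There is a lifting $V\mapsto\hat V$ that preserves strict positivity and maps solutions to solutions. The marginals of $\hat V$ on adjacent pairs are computable from the triple marginals of $V$. If $V$ is a local solution, then every rule has expectation zero under $\hat V$.*

**Proof:** Let $x_i$ range over $\Sigma_i$. Represent it by a pair $(y_i,c_i)\in(\Sigma_i\cup\{*\})\times\Sigma_i$. The pair is a *code* for $y_i$ if $y_i\ne*$, and for $c_i$ otherwise. Every value has $|\Sigma_i|+1$ codes. Put $b_i=(c_{i-1},y_i)$, omitting $c_0$ and $y_{\ell+1}$. The lifting draws $x$ from $V$ and then draws each code independently and uniformly.

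Impose the following rules on $b_i,b_{i+1}$. There is one copy of each for every value of $c_{i-1}$ and, in the first two cases, for every value of $y_{i+1}$.

1. For $a\ne a'$, the values $(a,a')$ and $(a,a)$ of $(y_i,c_i)$ have equal weight.
2. The values $(a,a)$ and $(*,a)$ of $(y_i,c_i)$ have equal weight.
3. For each equation $g$ on $x_i,x_{i+1}$,
$$\sum_{a\in\Sigma_i,\ a'\in\Sigma_{i+1}}g(a,a')\,W(y_i=*,\ c_i=a,\ y_{i+1}=a',\ \ldots)=0.$$

The first and third kinds fix $b_i$, and the second fixes $b_{i+1}$. Every lifting satisfies the first two kinds. On a lifting, the third kind is a multiple of the original equation. Moreover, the distribution of $(b_i,b_{i+1})$ is obtained from that of $(x_{i-1},x_i,x_{i+1})$ alone. This proves the claims about $\hat V$.

Now let a distribution $W$ have all residuals at most $\delta$, and let $V$ be the distribution of the decoded string. Let $\Pi_i$ be the operator that averages over the codes for the same value of $x_i$. Rules of the first two kinds connect all these codes, so $\|W-\Pi_iW\|=O(\delta)$. Thus $W'=\Pi_i\Pi_{i+1}W$ has residuals $O(\delta)$, and it also decodes to $V$.

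For $W'$, the sum in a rule of the third kind is a fixed positive constant times the sum of $g$ against $W'$ with positions $i$ and $i+1$ decoded. Decoding the remaining positions cannot increase a residual. Hence every residual of $V$ is $O(\delta)$. □

## 5 ENCODING AN INTERACTIVE PROOF

We now need hard systems of equations whose triple marginals are easy to compute, since these marginals become the tables.

A *verifier* is a one-tape machine. At each step a fair public coin is tossed, a prover then chooses a bit, and the machine makes a transition that may depend on both. It *recognizes* $L$ if the prover can force acceptance with probability 1 on inputs in $L$, and with probability at most $1/2$ on other inputs.

**Theorem 5 (Shamir, 1992; Goldwasser et al., 2015)** *Every language in PSPACE is recognized by a verifier that runs in polynomial time. Every language in EXP is recognized by a verifier that runs in polynomial space and exponential time.*

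The first statement is IP = PSPACE, with public coins and perfect completeness. The second follows by padding from the theorem of Goldwasser, Kalai, and Rothblum that every language in P has such a verifier running in logarithmic space and polynomial time.

**Definition** A *sweep* on $\Delta^m$, where $\Delta$ is a fixed alphabet, is a random map $\sigma=\sigma_m\cdots\sigma_1$. Its step $\sigma_i$ redraws cell $i$ from a rational distribution that depends only on $i$ and on the contents of cells $i$ and $i+1$. The last step reads cell $m$ only.

Sweeps act linearly on measures and do not increase $\|\cdot\|$. The next lemma uses the description of a strategy by its stationary frequencies, which is familiar from Markov decision processes (Manne, 1960).

**Lemma 6** *Let $L$ be in EXP. From $\omega$ one can compute in polynomial time an integer $M$ and sweeps $\alpha,\beta$ on $\Delta^m$, with $m\ge\max(|\omega|,4)$, such that:*

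*(a) if $\omega\in L$, then $\alpha\mu=\beta\mu$ for some probability distribution $\mu$;*

*(b) if $\omega\notin L$, then $\|\mu\|\le4M\|\alpha\mu-\beta\mu\|$ for every measure $\mu\ge0$.*

*If $L$ is in PSPACE, we may take $M\le m$.*

**Proof:** Take a verifier from Theorem 5 and let its halting configurations repeat. Let $M$ be the least power of two that exceeds its time bound. A *position* is a string of $m$ cells holding a binary counter $t<M$ followed by a configuration. In the PSPACE case, pad the tape so that $m\ge M$.

A *move* on coin $r$ is defined as follows. If $t<M-1$, it increments $t$ and performs one step of the verifier, with coin $r$ and either bit from the prover. If $t=M-1$ and the configuration is accepting, it returns to the initial position $p_0$. There are no other moves. In particular, there are none from ill-formed strings.

A nondeterministic automaton with $O(1)$ states, whose transitions may depend on the cell index, can check a move. It reads the old and new positions side by side, starting with the least significant bit of the counter. Let a *tile* consist of an old symbol, a coin, a new symbol, and the states of the automaton before and after the cell. Let $\Delta$ be the set of tiles. A string $w\in\Delta^m$ is *valid* if it records a move, on the coin in its first cell, together with an accepting run of the automaton. Validity is a conjunction of conditions on adjacent pairs of tiles.

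The sweep $\alpha$ replaces tile $i$ by the triple (old symbol, coin, $e_i$). Here $e_i=1$ if the pair $(w_i,w_{i+1})$ violates its condition, and $e_i=0$ otherwise or if $i=m$. The sweep $\beta$ replaces tile $i$ by (new symbol, fresh fair coin, 0). We identify triples with elements of $\Delta$ by a fixed injection.

(a) Play $M$ moves from $p_0$ with a prover who always wins. The play surely ends at $p_0$. Let $\mu$ record a uniformly chosen move of this play, with independent fair coins in the unused coin fields. The old and new positions have the same distribution, and the coins are independent of the old position. Hence $\alpha\mu=\beta\mu$.

(b) Let $\tau(p,r)$ be the greatest expected number of further moves that a prover can achieve from the string $p$ when the current coin is $r$. Put $\tau(p)=\frac12(\tau(p,0)+\tau(p,1))$. Within $M$ moves, any play stops or reaches $p_0$. From $p_0$, it survives another $M$ moves with probability at most $1/2$. Therefore $0\le\tau\le3M$. For a move from $p$ to $p'$ on coin $r$, we have $\tau(p,r)\ge1+\tau(p')$.

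On a string of triples with symbols $p$ and first coin $r$, define $\Psi=\tau(p,r)$ if all $e_i$ are zero, and $\Psi=3M+1$ otherwise. For every $w$, valid or not,

$$\Psi(\alpha w)-\mathrm E\,\Psi(\beta w)\ge1.$$

Integrate against $\mu$ and use $0\le\Psi\le4M$. □

The marginals of $\mu$ depend on a winning strategy, which the reduction cannot compute. We hide them by mixing $\mu$ with a compensating distribution, and we store the flag that tells the two apart at a distance from the data. Correcting marginals by mixing is the idea of Alon et al. (2003). Hiding a computation from its local marginals plays a similar role in the quantum setting (Broadbent and Grilo, 2020). The moving head below is a classical form of Kitaev's clock (Kitaev et al., 2002).

**Lemma 7** *From the output of Lemma 6 one can compute in polynomial time a system of equations on $\ell=m+3$ variables, and the triple marginals of a strictly positive local solution, such that:*

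*(a) if $\omega\in L$, then some strictly positive solution has these triple marginals;*

*(b) if $\omega\notin L$, then the gap is $\Omega(1/(M\ell^3))$.*

**Proof:** We first ignore strict positivity, and restore it at the end.

*The equations.* Each variable has a data part and a control part. The data parts are $m$ cells over $\Delta$, then two blank cells with a single value each, and finally a flag $f\in\{0,1\}$. Let $\gamma$ be the sweep that overwrites each of the $m$ cells with a fixed symbol. Extend all three sweeps by identity steps on the blank cells. Put $\eta=1/(m|\Delta|^4)$.

The control parts range over $\{\mathsf L,\mathsf R,\alpha,\beta,\gamma\}$. A control string is *legal* if it has the form $\mathsf L^{t-1}\sigma\mathsf R^{\ell-t}$ with $\sigma\in\{\alpha,\beta,\gamma\}$. Let $V_{\sigma,t}$ be the restriction of $V$ to this control string, regarded as a measure on the data. We impose:

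- **E1.** Illegal control strings have weight zero.
- **E2.** $V_{\alpha,1}=V_{\beta,1}=V_{\gamma,1}$.
- **E3.** $V_{\sigma,t+1}=\sigma_tV_{\sigma,t}$ for all $\sigma$ and all $t<\ell$.
- **E4.** $(1-\eta)\,V_{\gamma,\ell}(\cdot\,,f=1)=\eta\,V_{\gamma,\ell}(\cdot\,,f=0)$.
- **E5.** $V_{\alpha,\ell}(\cdot\,,f=1)=V_{\beta,\ell}(\cdot\,,f=1)$.

To express E1, use the indicator of each forbidden adjacent pair as an equation. The allowed control pairs are $\mathsf{LL}$, $\mathsf L\sigma$, $\sigma\mathsf R$ and $\mathsf{RR}$, and a string may not begin with $\mathsf R$ or end with $\mathsf L$. Condition E2 is a set of equations on the first pair of variables, E3 on the pair $(t,t+1)$, and E4 and E5 on the last pair. For fixed values of the other variables, the strings in one of these equations are all legal or all illegal. So we have a system whose solutions are exactly the distributions satisfying E1–E5.

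*The marginals.* For a distribution $\nu$ on the data, define $V^\nu$ to vanish on illegal strings, and put

$$V^\nu_{\sigma,t}=\frac1{3\ell}\,\sigma_{t-1}\cdots\sigma_1\nu.$$

This distribution satisfies E1–E3. It satisfies E4 if $\nu(f=1)=\eta$.

Three consecutive variables that include the flag include none of the first $m$ cells. Hence the triple marginals of $V^\nu$ are determined by $\nu(f=1)$ and by the marginals of $\nu$ on *windows*, that is, on sets of four consecutive cells among the first $m$.

Let $\mathcal U$ be uniform on $\Delta^m$, and let $\bar\nu$ be $\mathcal U$ with an independent flag of mean $\eta$. The triple marginals of $\bar V=V^{\bar\nu}$ are computable in polynomial time. This distribution satisfies E1–E4. Its marginal on the last three variables satisfies E5, because both sides equal $\eta/(3\ell)$. Thus $\bar V$ is a local solution.

*Part (a).* Take $\mu$ from Lemma 6. For a set $I$ of cells, let $\mu^I$ be the product of the marginal of $\mu$ on $I$ with the uniform distribution on the other cells. Let $I_1,\ldots,I_{m-3}$ be the windows in order, and put

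$$\mu'=\sum_{i=1}^{m-3}\mu^{I_i}-\sum_{i=1}^{m-4}\mu^{I_i\cap I_{i+1}}.$$

On any one window the terms cancel in pairs, except for the term of that window. So $\mu'$ and $\mu$ have the same window marginals. Also $\mu'\le m|\Delta|^4\,\mathcal U$. We may therefore define a distribution by

$$\nu(\cdot\,,f=1)=\eta\mu,\qquad\nu(\cdot\,,f=0)=\mathcal U-\eta\mu'.$$

Its window marginals are uniform, and its flag has mean $\eta$. Hence $V^\nu$ has the triple marginals of $\bar V$ and satisfies E1–E4. It satisfies E5 because $\alpha\mu=\beta\mu$.

*Part (b).* Let a distribution $V$ have all residuals at most $\delta$. By E1, illegal strings have mass $O(\ell\delta)$. Put $\nu=V_{\alpha,1}$ and $\nu_1=\nu(\cdot\,,f=1)$. By E2 and E3,

$$\|V_{\sigma,t}-\sigma_{t-1}\cdots\sigma_1\nu\|=O(\ell\delta)\qquad\text{for all }\sigma,t.$$

Summing the masses, applying E4, and applying E5 give, respectively,

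$$1\le3\ell\|\nu\|+O(\ell^2\delta),\qquad\eta\|\nu\|\le\|\nu_1\|+O(\ell\delta),\qquad\|\alpha\nu_1-\beta\nu_1\|=O(\ell\delta).\tag{3}$$

By Lemma 6, $\|\nu_1\|=O(M\ell\delta)$. Then $\|\nu\|=O(M\ell^2\delta)$, and so $1=O(M\ell^3\delta)$.

*Strict positivity.* Let $J$ be the operator that averages over the values of one variable. Let $\lambda=\kappa/(M\ell^3)$ for a small rational constant $\kappa>0$. Apply the noise $N=(1-\lambda)\mathrm{Id}+\lambda J$ to every variable of $\bar V$ and of the solution found in (a). Both become strictly positive, and their triple marginals still agree. Replace each equation $g$ by

$$g'=\tfrac12\bigl((\mathrm{Id}-\lambda J)\otimes(\mathrm{Id}-\lambda J)\bigr)g.$$

The operator $N$ is symmetric, and $N(\mathrm{Id}-\lambda J)=(1-\lambda)\mathrm{Id}$. Therefore the noise carries solutions and local solutions of the old system to those of the new one. Finally, the entries of $2g'-g$ are at most $3\lambda$ in absolute value. If the old gap is $\delta$, the new gap is at least $(\delta-3\lambda)/2$, and (b) persists for small $\kappa$. □

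The complete construction is as follows.

**Algorithm (Language to chain network)**

**Input:** A string $\omega$.

**Output:** A chain network with $n=m+4$ findings.

1. Build the sweeps $\alpha$ and $\beta$ of Lemma 6.
2. Build the equations and the triple marginals of Lemma 7.
3. Convert these to rules and pair marginals by Lemma 4.
4. Create one hypothesis and one local network for each rule by Lemma 3.

**Proof of Theorem 2:** The lifting of the local solution from Lemma 7 serves as $\bar W$ in Lemma 3, whether or not $\omega\in L$. If $\omega\in L$, a strictly positive solution with the prescribed marginals passes through Lemmas 7, 4, and 3 and yields a strictly positive realization. If $\omega\notin L$, the rules have gap $\Omega(1/(Mn^3))$, and Lemma 3 gives $\epsilon=\Omega(1/(Mn^4))$.

For $L$ in PSPACE we have $M\le n$, so $\epsilon=\Omega(n^{-5})$. In that case $1/\eta$, $1/\lambda$ and $\ell$ are polynomial in $n$, and so is the denominator of every parameter. □

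## 6 CONVERSION, CONSISTENCY, AND PREDICTION

In this section, chain networks have a fixed, sufficiently large order $d$. The size of a Bayesian network is the total number of entries in its tables. It may have hidden variables and arbitrary real parameters, and its error is that of its marginal on $h$ and $U$.

**Theorem 8 (no small generative model)** *Assume PSPACE $\ne$ AM. For every constant $c$, there are chain networks with arbitrarily large $n$ that have strictly positive type 2 realizations, and for which every Bayesian network of size at most $n^c$ has diagnostic error greater than $n^{-12}$. The same holds for distributions sampled by Boolean circuits of size at most $n^c$.*

**Proof:** We use the following known fact. Given two sampling circuits whose total variation distance is at most $1/3$ or at least $2/3$, there is an AM protocol for showing that the distance is small. This holds because Statistical Difference is in SZK (Sahai and Vadhan, 2003), and SZK is contained in coAM (Fortnow, 1989).

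Suppose the theorem fails for some $c$. Let $L$ be PSPACE-complete, and let $S$ be the network that Theorem 2 assigns to $\omega$. Rounding the parameters of a Bayesian network of size $n^c$ gives a circuit of polynomial size that samples it to within $n^{-13}$. So, if $\omega\in L$ is long enough, some circuit of polynomial size has error at most $2n^{-12}$.

Merlin sends a circuit that samples a distribution $Q(h,U)$. For each of the $n+1$ sets $Z$ that omit at most one finding, Arthur forms two samplers. The first draws $(h,Z)$ from $Q$. The second draws $\mathbf z$ from $Q$ and then draws $h$ from $S(h\mid\mathbf z)$, with exponentially small rounding error. Up to that error, their total variation distance is $\frac12\mathrm{err}_Z(Q)$.

Let $X$ consist of $K$ independent runs of the first sampler for each $Z$, and let $Y$ be formed likewise from the second. If $\omega\notin L$, some pair of samplers is at distance $\Omega(n^{-5})$, whatever Merlin sent. By Hoeffding's inequality, a suitable $K=O(n^{10})$ puts $X$ and $Y$ at distance at least $2/3$. If $\omega\in L$, Merlin can make their distance $O(nKn^{-12})$, which is below $1/3$ for large $n$.

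The two parties now run the protocol for small distance. A constant number of rounds collapses to AM (Babai and Moran, 1988). Hence $L$ is in AM, and PSPACE = AM. □

A multinet of polynomial size can be sampled by a small circuit. Under the same assumption, Theorem 8 therefore excludes every polynomial-size conversion of type 2 networks to multinets, however long the conversion is allowed to run.

**Theorem 9 (consistency)** *Type 2 consistency is EXP-complete, whether or not the realization is required to be strictly positive. It remains so for chain networks.*

*Given a chain network and an integer $1/\epsilon$ in unary, it is PSPACE-complete to distinguish the case that the network is type 2 consistent from the case that every distribution has diagnostic error greater than $\epsilon$.*

**Proof:** All the lower bounds follow from Theorem 2.

For membership in EXP, note that the prior and the tables fix the right side of Equation 1. After multiplication by $P(\mathbf z,[\![A_j]\!])$, that equation is linear in $P$. Agreement with the prior and the tables is linear too. We obtain a linear program of exponential size, and we test strict positivity by maximizing the least entry of $P$. Given Equation 1, the relevance of a depicted finding can be checked in its local network.

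For membership in PSPACE we run multiplicative weights in small space, as Jain et al. (2009) do in another setting. Let $\mathcal X$ be the set of values of $(h,U)$. The error of $Q$ is the maximum of $\mathrm E_Q F$ over functions

$$F(\mathbf h,\mathbf u)=\chi(\mathbf h,\mathbf z)-\sum_jS(\mathbf h_j\mid\mathbf z)\,\chi(\mathbf h_j,\mathbf z),$$

where $\mathbf z$ is the restriction of $\mathbf u$ to some $Z$ and $\chi$ takes values $\pm1$. These functions satisfy $|F|\le2$.

Put $\rho=\epsilon/100$ and start with equal weights on $\mathcal X$. In round $t$, let $Q_t$ be the normalized weights. Choose $Z$ to maximize $\mathrm{err}_Z(Q_t)$ to within $\rho$, and choose the optimal signs $\chi$. Round the resulting $F$ to multiples of $\rho$, and multiply the weights by $1-\rho F/2$. Run $\lceil\rho^{-2}\ln|\mathcal X|\rceil$ rounds.

By the regret bound for this update (Arora et al., 2012), the average expectation of the rounded functions under the $Q_t$ exceeds their average expectation under any fixed $Q$ by at most $4\rho$. Hence some $Q_t$ has error at most $\min_Q\mathrm{err}(Q)+7\rho$, which separates the two cases.

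The weights in a round have a common denominator and polynomially many bits. We do not store them, but recompute each weight, sign, and sum when it is needed. The recursion has polynomial depth and uses polynomial space at each level. □

A diagnostic system that recommends the next test needs the probability of one finding given others. Geiger and Heckerman (1993a) separate the ability to recover such probabilities, *inferential completeness*, from *diagnostic completeness*. Our last theorem shows that these probabilities can be out of reach even where the network determines the comparison we want.

**Theorem 10 (prediction)** *The following promise problem is EXP-complete. We are given a chain network that has a strictly positive type 2 realization, events $B_0,B_1$ about $u_1$, and an event $C$ about $u_{n-1}$. For some bit $\theta^*$, every type 2 realization satisfies $P(B_{\theta^*}\mid C)>10\,P(B_{1-\theta^*}\mid C)$. The task is to find $\theta^*$.*

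**Proof:** The linear program of Theorem 9 gives the upper bound.

For hardness, let $L$ be EXP-complete. Modify Lemma 6 so that the first cell of a position holds a bit $\theta$ that no move changes. Positions with $\theta=1$ run a verifier for $L$, and those with $\theta=0$ run a verifier for its complement. Let $\theta^*=1$ iff $\omega\in L$. The prover always wins with $\theta^*$, so the resulting network has a strictly positive realization.

In the proof of Lemma 6, redefine $\Psi$ to be zero on strings that carry $\theta^*$ and have all $e_i=0$. The difference $\Psi(\alpha w)-\mathrm E\,\Psi(\beta w)$ is now zero for valid $w$ that carry $\theta^*$, and at least 1 for all other $w$. So, for every $\mu\ge0$, the strings whose first old symbol is not $\theta^*$ have mass at most $4M\|\alpha\mu-\beta\mu\|$.

Let $P$ be any type 2 realization. Its error is zero. By the proofs of Lemmas 3 and 4, the distribution of $b_1,\ldots,b_n$ given $\mathbf h_0$ is the lifting of a solution $V$ of the equations $g'$. Thus $V$ has residuals at most $3\lambda$ on E1–E5.

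For small $\kappa$, Equation 3 gives $\|\nu_1\|=\Omega(\ell^{-2})$. The part of $\nu_1$ that does not carry $\theta^*$ has mass $O(M\ell\lambda)=O(\kappa\ell^{-2})$. The illegal strings have mass $O(\kappa\ell^{-2})$ as well.

Let $B_\theta$ say that $y_1$ has control $\alpha$ and old symbol $\theta$, and let $C$ say that $y_\ell$ has flag 1. Then $P(B_\theta,C\mid\mathbf h_0)$ is a fixed multiple of the probability of the corresponding event under $V$. For small $\kappa$, the two values of $\theta$ therefore give probabilities whose ratio exceeds 30. Since $P(U)/P(U\mid\mathbf h_0)$ lies between $1/2$ and $3/2$, the ratio under $P$ exceeds 10. □

## 7 OPEN PROBLEMS

Our findings have a large constant number of values. For strictly positive distributions with binary findings and two hypotheses per local network, the two types coincide (Geiger and Heckerman, 1990), so Theorem 1 applies. We do not know whether three values already make consistency EXP-complete. We also do not know whether Theorem 8 holds with a constant error for networks that are not chains, or whether its assumption can be weakened to PSPACE $\not\subseteq$ P/poly.
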